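# A SHORT PROOF OF THE ORTHOGONALITY BOUND FOR THE SVQB PROCEDURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVQB procedure orthonormalizes the columns of a full rank matrix $W$ using the eigenpairs of its scaled Gram matrix. Stathopoulos and Wu showed that its loss of orthogonality is at most $c\min(\epsilon\kappa(W)^2,1)$, where $\epsilon$ is the machine precision and $c$ depends on the dimensions. We give a short proof that needs a) no case distinction on $\kappa(W)$, b) no eigenvalue perturbation theorem, and c) no preliminary bound on the norm of the output or on the size of its forward error. We assume standard floating point arithmetic without underflow or overflow, a backward stable eigensolver, and $\epsilon$ small in terms of the dimensions alone. The same argument shows that the squared condition number of the output is at most $1+c\,\epsilon\kappa(W)^2$, provided $\epsilon\kappa(W)$ is small enough.

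**Key words.** SVQB, orthogonalization, Gram matrix, rounding error analysis, condition number

**AMS Subject Classification.** 65F25, 65G50

## 1. Introduction.

Block iterative methods repeatedly orthonormalize a few very long vectors. On a parallel computer it is attractive to do this through their Gram matrix, which takes a single global reduction to form. The SVQB procedure of Stathopoulos and Wu [7] is a method of this kind, used for example in the LOBPCG eigensolver [3].

Forming the Gram matrix squares the condition number, so its small eigenvalues may be computed with no correct digits, or even with the wrong sign. SVQB guards against this by raising them to a threshold. The main theorem of [7, Theorem 4.1] states that for every $W\in\mathbb R^{n\times m}$ of full column rank the computed output $\bar Q$ satisfies

$$\|I-\bar Q^T\bar Q\|\le c\,\min\left(\epsilon\,\kappa(W)^2,\;1\right). \tag{1.1}$$

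Here $\|\cdot\|$ is the 2-norm, $\kappa(W)=\|W\|/\sigma_{\min}(W)$, and $c$ depends on $n$ and $m$. The original proof treats well conditioned and ill conditioned inputs separately. The later proofs of $\epsilon\kappa^2$ bounds reviewed below cover only the first kind.

In this paper, we prove (1.1) for all condition numbers at once, in the usual rounding model and for $\epsilon$ small in terms of $n$ and $m$. The point is that the threshold has the same order as the rounding errors. It is therefore small enough to count as one more rounding error, and large enough that each of these errors is at most a constant times any thresholded eigenvalue. The proof covers the whole algorithm, including the diagonal scaling and the inexact orthogonality of the computed eigenvectors.

Section 2 reviews earlier analyses and identifies what we borrow from them. Section 3 states the algorithm and the rounding model. Section 4 proves (1.1), derives a bound on $\kappa(\bar Q)$, and compares the proofs.

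## 2. Earlier error analyses.

Stathopoulos and Wu [7] write $\bar Q=Q+\delta Q$, where $Q$ is the exact product of the computed factors. They estimate the smallest computed eigenvalue using Weyl's inequality and the threshold, in two cases divided at $\kappa(W)=1/\sqrt\epsilon$. They then bound $\delta Q$ and expand $\bar Q^T\bar Q$. Wang, Guo and Xie [8, §3.1.1] recently applied this argument to SVQB without scaling or thresholding, assuming that $\epsilon\kappa(W)^2$ is small. The stability of a variant with a triangular factor is studied in [10].

For a Cholesky-like version of Gram-Schmidt, Smoktunowicz, Barlow and Langou [6] use the identity $I-Q^TQ=R^{-T}\big(R^TR-(QR)^T(QR)\big)R^{-1}$. They assume that $\epsilon\kappa(R)^2$ is small, and pass from $\kappa(R)$ to the condition number of the input by Weyl's inequality. We use the same identity with a diagonal $R$.

Carson, Ma and Shao [2, Theorem 1] analyze a mixed precision SVD based on the Gram matrix. They undo the final column scaling, and they compare column norms with computed eigenvalues [2, eqs. (17), (21)]. Both steps appear in our proof. Their comparison requires the Gram matrix error times the squared condition number to be small.

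Cholesky QR is analyzed in [9] under a similar restriction. Fukaya et al. [4] go beyond it by adding to the Gram matrix a shift that dominates the rounding errors. They bound the condition number of the output by a multiple of $\sqrt{1+\alpha\kappa(W)^2}$, where $\alpha$ is the relative shift. Their shift is the closest precedent for our use of the threshold, and Theorem 4.2 is an SVQB counterpart of their bound.

## 3. The SVQB method.

Let $W=[w_1,\dots,w_m]\in\mathbb R^{n\times m}$. The following is Algorithm 3.1 of [7], with its threshold included.

**ALGORITHM 3.1.** $Q=\mathrm{SVQB}(W)$

1. Form $S'=W^TW$ and $D=\mathrm{diag}(S')$.
2. Form $S=D^{-1/2}S'D^{-1/2}$.
3. Diagonalize $S=U\Theta U^T$, with $\Theta=\mathrm{diag}(\theta_i)$.
4. Set $\tau=\epsilon\max_i\theta_i$, $\ \lambda_i=\max(\theta_i,\tau)$, and $\Lambda=\mathrm{diag}(\lambda_i)$.
5. Return $Q=WD^{-1/2}U\Lambda^{-1/2}$.

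The symmetric matrices are stored by one triangle, so they remain symmetric after rounding.

### 3.1. The rounding model.

Bars mark computed quantities, and $|X|$ is the entrywise absolute value of $X$. The letter $c$ denotes a positive constant that depends only on $n$ and $m$ and may change from one formula to the next. We write $X=O(t)$ for $\|X\|\le ct$. These are true inequalities, uniform in $W$, with no higher order terms omitted. Since constants may depend on the dimensions, entrywise and normwise $O$-bounds are equivalent.

We assume that $\epsilon$ is below a positive constant depending only on $n$ and $m$. This does not restrict $W$, and it is implicit in [7], where terms of order $\epsilon^2$ are discarded.

Every arithmetic operation and square root has relative error at most $\epsilon$, and there is no underflow or overflow. A product of $k\le4$ matrices of dimensions at most $n$, evaluated conventionally in any order, then satisfies

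$$|\mathrm{fl}(X_1\cdots X_k)-X_1\cdots X_k|\le c\,\epsilon\,|X_1|\cdots|X_k|. \tag{3.1}$$

Indeed, rounding multiplies each term of each entry by a bounded number of factors $(1+\delta)^{\pm1}$ with $|\delta|\le\epsilon$ [5, Lemma 3.1 and §3.5]. For the same reason, (3.1) holds when some factors are inverse square roots of stored positive diagonal matrices and must be evaluated first.

Finally, the eigensolver is backward stable in the standard sense [1, §4.7.1]: there is an exactly orthogonal matrix, denoted from now on by $U$, such that

$$\bar\Theta=U^T\bar SU+O(\epsilon\|\bar S\|),\qquad \bar U=U+O(\epsilon). \tag{3.2}$$

## 4. Stability analysis.

We begin with the departure from orthonormality.

**THEOREM 4.1** (Stathopoulos and Wu). *Let $W\in\mathbb R^{n\times m}$ have linearly independent columns. Under the assumptions of section 3.1, Algorithm 3.1 runs to completion, and*

$$\|I-\bar Q^T\bar Q\|\le c\,\min\left(\epsilon\,\kappa(W)^2,\;1\right),$$

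*where $c$ depends only on $n$ and $m$.*

*Proof.* Write $\kappa=\kappa(W)$. By (3.1), $\bar D_{jj}=(1+O(\epsilon))\|w_j\|^2>0$, so the exact product $A=W\bar D^{-1/2}$ has columns of norm $1+O(\epsilon)$. Let $Z=AU=[z_1,\dots,z_m]$. Since $U$ is orthogonal,

$$\sum_i\|z_i\|^2=m+O(\epsilon),\qquad \sigma_{\min}(Z)=\sigma_{\min}(A)\ge\frac{\sigma_{\min}(W)}{\|\bar D\|^{1/2}}\ge\frac1{2\kappa}. \tag{4.1}$$

For steps 1 and 2, (3.1) reads $|\bar S-A^TA|\le c\epsilon|A|^T|A|$, so (3.2) gives $\bar\Theta=Z^TZ+O(\epsilon)$. In particular, $\bar\theta_i=\|z_i\|^2+O(\epsilon)$. Hence every $\bar\theta_i\ge-c\epsilon$, and by (4.1) the largest lies in $[1-c\epsilon,\,m+c\epsilon]$. Thus $\epsilon/2\le\bar\tau\le2m\epsilon$, and step 4 moves each eigenvalue by only $O(\epsilon)$. Therefore

$$\bar\Lambda=Z^TZ+O(\epsilon),\qquad \bar\lambda_i\ge\epsilon/2. \tag{4.2}$$

So step 5 is well defined. On the diagonal, the second relation absorbs the error in the first:

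$$\frac1{4\kappa^2}\le\|z_i\|^2\le\bar\lambda_i+c\epsilon\le(1+2c)\,\bar\lambda_i. \tag{4.3}$$

Now let $Y$ be the exact product $\bar Q\bar\Lambda^{1/2}$. The bound (3.1) for step 5, multiplied on the right by $\bar\Lambda^{1/2}$, reads $|Y-A\bar U|\le c\epsilon|A||\bar U|$. With (3.2), $Z=O(1)$ and (4.2), this gives

$$Y=Z+O(\epsilon),\qquad Y^TY=\bar\Lambda+O(\epsilon). \tag{4.4}$$

Consequently,

$$\|I-\bar Q^T\bar Q\|=\left\|\bar\Lambda^{-1/2}\left(\bar\Lambda-Y^TY\right)\bar\Lambda^{-1/2}\right\|\le\frac{c\,\epsilon}{\min_i\bar\lambda_i}.$$

The right side is $O(1)$ by (4.2) and $O(\epsilon\kappa^2)$ by (4.3). □

When SVQB is applied repeatedly, one also wants to know how much each pass improves the conditioning. This can be read from (4.4). We keep the notation $A=W\bar D^{-1/2}$ for the normalized input and $Y=\bar Q\bar\Lambda^{1/2}$ for the unscaled output.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1, suppose that $\sigma_{\min}(Y)\ge\beta\,\sigma_{\min}(A)$ for some $0<\beta\le1$. Then*

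$$\kappa(\bar Q)^2\le1+c\,\beta^{-2}\,\epsilon\,\kappa(W)^2.$$

*There is a constant $c_0>0$, depending only on $n$ and $m$, such that the hypothesis holds with $\beta=1/2$ whenever $\epsilon\,\kappa(W)\le c_0$.*

*Proof.* Put $\kappa=\kappa(W)$ and $t=\epsilon\kappa^2$. Given $v\in\mathbb R^m$, let $x=\bar\Lambda^{-1/2}v$, so that $Yx=\bar Qv$. The hypothesis and (4.1) give $\|x\|\le2\kappa\beta^{-1}\|\bar Qv\|$. By (4.4),

$$\|v\|^2=x^T\bar\Lambda x=\|Yx\|^2+O(\epsilon\|x\|^2)\le(1+c\beta^{-2}t)\,\|\bar Qv\|^2.$$

This bounds $\sigma_{\min}(\bar Q)^{-2}$, and Theorem 4.1 bounds $\|\bar Q\|^2$. Together they yield

$$\kappa(\bar Q)^2\le\big(1+c\min(t,1)\big)\big(1+c\beta^{-2}t\big)\le1+(2c+c^2)\beta^{-2}t.$$

For the last claim, (4.4) gives $\|Yx\|\ge(\sigma_{\min}(A)-c\epsilon)\|x\|$ for every $x$. If $\epsilon\kappa\le1/(4c)$, then $c\epsilon\le\sigma_{\min}(A)/2$ by (4.1). □

For $\kappa(W)\le1/\sqrt\epsilon$ we obtain $\kappa(\bar Q)\le1+O(\epsilon\kappa(W)^2)$, which is [7, Theorem 4.4]. For $1/\sqrt\epsilon\le\kappa(W)\le c_0/\epsilon$ we obtain $\kappa(\bar Q)=O(\sqrt\epsilon\,\kappa(W))$. This is the conclusion of [7, Theorem 4.6] without either of its extra hypotheses, a gap in the singular values and no appreciable decrease of the smallest one.

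For $\kappa(W)>c_0/\epsilon$ the gap is still unnecessary, but we keep the second hypothesis, with $\beta$ bounded away from zero. We impose it on the unscaled output, where the proof in [7] uses it. The statement in [7] words it in terms of $\bar Q$, and in this range we do not claim that literal version.

### 4.1. Comparison of the proofs.

Three parts of the original proof of Theorem 4.1 are no longer needed.

The first is the case distinction. All the analyses must relate a computed eigenvalue $\bar\lambda$ to the smallest singular value $\sigma$ of the normalized input, through an inequality of the form $\sigma^2\le\bar\lambda+c\epsilon$. If the error is absorbed on the left, as in [2, 8], one needs $c\epsilon<\sigma^2$, and the remaining inputs require another argument. In (4.3) it is absorbed on the right, which the threshold always allows. This also avoids a delicate point. The lower bound on $\bar\lambda$ used in [7, eq. (4.7)] should have a minus sign before the error term, and correcting it requires moving the boundary between the two cases.

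The second is eigenvalue perturbation theory. We never match computed eigenvalues with exact ones. The only comparison is between the diagonal entries of the two sides of (4.2).

The third is the splitting $\bar Q=Q+\delta Q$. It calls for a bound on $\delta Q$ in terms of $\kappa(W)$, a proof that $\|Q\|=O(1)$, and estimates of the cross and quadratic terms [7, eqs. (4.4), (4.8)–(4.11)]. Following [2, 6], we work with $Y$, for which every error is simply $O(\epsilon)$. By (4.2) this stays true when the threshold is active, and the boundedness of $\bar Q$ comes out as a consequence.

We have not optimized constants. The one in front of $\epsilon\kappa(W)^2$ is a product of those in (4.3) and (4.4). For small $\epsilon\kappa(W)^2$ the extra factor can be avoided, since the first two inequalities of (4.3) then give $\bar\lambda_i\ge1/(8\kappa(W)^2)$.

## 5. Conclusions.

In the rounding model of section 3.1, the orthogonality bound for SVQB follows from two facts. The thresholded eigenvalue matrix agrees to $O(\epsilon)$ with the Gram matrices of both the rotated, normalized input and the unscaled output, and its diagonal entries are at least $\epsilon/2$. They give the bound of Stathopoulos and Wu for every input of full column rank. They also give $\kappa(\bar Q)^2\le1+O(\epsilon\kappa(W)^2)$ whenever $\epsilon\kappa(W)\le c_0$, with no separation assumption on the singular values.
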